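\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof#1:}\ }

\title{Max--stable sketches are universal: a characterization of the dominance
norms that admit small mergeable summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f_1,\ldots,f_R:\{1,\ldots,N\}\to[0,\infty)$ be signals held at different
sites. Suppose that a monotone norm of their pointwise maximum is to be
estimated from short summaries that can be merged. The max--stable sketches of
Stoev and Taqqu do this for the $\ell_\alpha$ norms. We prove a converse, valid
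for all monotone norms. If \emph{any} mergeable summary of $s$ bits approximates
the norm within a factor $D$, then for each $\alpha\in[1/2,1)$ there is a
non--negative matrix $A$ such that
$$
 \|f\|\ \le\ \Big(\sum_k\max_i\,(A_{ki}f(i))^\alpha\Big)^{1/\alpha}
 \ \le\ \frac{C\,sD\log^2N}{1-\alpha}\,\|f\|\qquad\mbox{for all }f\ge0 .
$$
A max--stable sketch with a constant number of entries therefore attains this
factor. The merge rule may be randomized, non--associative and dependent on
history. For composable sketches the logarithms disappear, and the product $sD$
is optimal up to a factor $\log s$.

We also obtain: {\it (i)} a necessary and sufficient condition for
sketchability in terms of multivariate distribution functions; {\it (ii)} a
reduction to weighted distinct counting for every monotone subadditive set
function that has a small mergeable summary; and {\it (iii)} the best factors,
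up to logarithms, that polylogarithmic summaries can attain for several matrix
norms.
\end{abstract}

\section{Introduction and motivation}

Many distributed data sets are combined by taking maxima or unions, so that
receiving a record twice changes nothing. We ask which statistics of such data
can be estimated in small space. We first recall the setting and the standard
method. We then describe our results and compare them with earlier work.

Consider non--negative signals $f_1,\ldots,f_R$ on $\{1,\ldots,N\}$ and their
pointwise maximum $f^*=f_1\vee\cdots\vee f_R$. Cormode and Muthukrishnan (2003)
called a norm of $f^*$ a \emph{dominance norm}. For indicator signals, the
dominance $\ell_1$ norm is the number of distinct elements in a union, as
studied by Flajolet and Martin (1985). One would like each site to produce a
short summary, and any two summaries to be combined into a third of the same
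size. Agarwal {\it et al.}\ (2012) call such summaries \emph{mergeable}.

Stoev and Taqqu (2010) solved this problem for all $\ell_\alpha$ norms (see also
Cohen (1997) for $\alpha=1$). Their \emph{max--stable sketch} is
$$
 E_j(f)=\max_i f(i)Z_j(i),\qquad 1\le j\le K,
$$
where the $Z_j(i)$ are independent and $\P\{Z_j(i)\le x\}=\exp(-x^{-\alpha})$,
$x>0$. It satisfies
\begin{equation}\label{e:ST}
 E_j(f\vee g)=E_j(f)\vee E_j(g),\qquad
 \P\{E_j(f)\le x\}=\exp\{-(\|f\|_{\ell_\alpha}/x)^\alpha\}.
\end{equation}
The median of a constant number of entries thus estimates
$\|f^*\|_{\ell_\alpha}$ within a constant factor.

The method extends to some other norms. For a non--negative matrix $A$, put
$$
 (A\odot f)(k):=\max_i A_{ki}f(i).
$$
This map commutes with $\vee$. Hence $E_j(A\odot f)$ is a mergeable sketch for
every norm comparable to $\|A\odot f\|_{\ell_\alpha}$. For many norms, however,
no good matrix is apparent. If $f^*$ is a matrix of peak traffic, for instance,
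one may want its largest row sum, its operator norm or its heaviest matching.
Could a different kind of summary succeed where all max--stable sketches fail?

\medskip
{\it We show that it cannot, up to a factor that is essentially its own size.}
We attach to each norm a number $\Delta$, defined by a comparison of distribution
functions, and prove two statements. A max--stable sketch approximates the norm
within ${\cal O}(\Delta)$ (Theorem \ref{t:embed}). Every mergeable summary of $s$
bits with approximation factor $D$ has $sD=\Omega(\Delta/\log^2N)$ (Theorem
\ref{t:lower}). We assume no symmetry of the norm and no algebraic property of the
merge rule.

\medskip
The closest earlier result concerns differences of vectors. Andoni, Krauthgamer
and Razenshteyn (2015) proved that if $\|x-y\|$ can be approximated within $D$
from $s$--bit sketches of $x$ and $y$, then the norm embeds linearly in
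$\ell_\alpha$, for $\alpha<1$ close to $1$, with distortion
${\cal O}(sD/(1-\alpha))$. Our statement is modeled on theirs. We also share with
them the idea of combining many small inputs by the triangle inequality, and the
use of duality and of ideas of Nikishin (1970). Their theorem does not transfer
to maxima. The $\ell_\infty$ norm is hard in their setting and trivial in ours.
Moreover, their proof rests on two--party communication, whereas $\|f\|+\|g\|$
always approximates $\|f\vee g\|$ within a factor $2$. In a related direction,
Li, Nguyen and Woodruff (2014) showed that algorithms for streams of signed
additive updates can be replaced by linear sketches with the same approximation
factor. Theorem \ref{t:sharp} shows that no such lossless replacement exists for
maxima.

For maxima and unions, Cohen (2017) reduced a large class of statistics to
weighted distinct counting. Cohen {\it et al.}\ (2026) studied arbitrary
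composable sketches, whose state depends only on the union, in order to attack
cardinality estimators. They showed that once a random base set is inserted, few
keys can change the state. Our Lemma \ref{l:sampling} is the same counting
argument, applied to whole signals; it is a form of the sampling lemma of
G\"artner and Welzl (2001). It does not apply to a general summary, whose state
may change at every merge. Our main technical contribution, Proposition
\ref{p:contract}, handles that case. The norms $\|A\odot f\|_{\ell_1}$ themselves
are familiar in extreme value theory, see Molchanov (2008). On indicator signals
they are the coverage functions, whose power to approximate other set functions
was studied by Devanur {\it et al.}\ (2013). We know of no earlier result deriving
such an approximation from the existence of a mergeable summary.

Taken together, our results reduce the design of small mergeable summaries for a
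dominance norm, up to polylogarithmic factors, to the choice of one matrix $A$.
When no good matrix exists, a single pair of random signals rules out all small
summaries.

\section{Approximating general norms with max--stable sketches}\label{s:embed}

Throughout, $N\ge2$, logarithms written $\log$ have base $2$, and $C$ denotes an
absolute constant that may change from line to line. A \emph{signal} is an element
of $[0,\infty)^N$, and signals are ordered coordinatewise. By a \emph{norm} we mean
a function on signals that is monotone, positively homogeneous, positive away
from $0$, and satisfies
$$
 \|f\vee g\|\le\|f\|+\|g\|.
$$
Every monotone norm in the usual sense qualifies. Let $c_\alpha$ be the infimum of
the numbers $c$ for which some non--negative matrix $A$ satisfies
\begin{equation}\label{e:c}
 \|f\|\le\|A\odot f\|_{\ell_\alpha}\le c\,\|f\|\qquad\mbox{for all signals }f.
\end{equation}

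The following notion describes the obstruction to (\ref{e:c}).

\begin{definition}
Let $X$ and $Y$ be random signals taking finitely many values. We say that $X$
\emph{masks} $Y$ if
$$
 \P\{Y\not\le h\}\le2\,\P\{X\not\le h\}\qquad\mbox{for all }h\in[0,\infty]^N.
$$
The \emph{masking constant} $\Delta$ of the norm is the supremum of $\min\|Y\|$
over all such pairs with $\|X\|\le1$. The minimum is over the values of $Y$.
\end{definition}

Thus $\Delta$ is large when a small random signal exceeds every threshold about
as often as a large one does. Taking $Y=X$ shows that $\Delta\ge1$. There is no
other obstruction.

\begin{theorem}\label{t:embed}
For every norm and every $\alpha\in[1/2,1)$,
$$
 \Delta/4\le c_\alpha\le C\Delta/(1-\alpha)\qquad\mbox{and}\qquad
 c_1\le C\Delta\log N .
$$
The upper bounds are attained by matrices with ${\cal O}(N^2\log N)$ rows.
\end{theorem}

\noindent All proofs are collected in the Appendix.

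\section{Reducing mergeable summaries to max--stable sketches}\label{s:lower}

A \emph{summary of size $s$}, where $s\ge1$ is an integer, has a random seed
$\omega$, which is shared by all sites and is not counted in the size. For each
seed there are at most $2^s$ states and three procedures. The \emph{encoder} maps
a signal to a state, the \emph{merge rule} maps two states to a state, and the
\emph{decoder} maps a state to an answer. Each procedure may toss fresh coins at
every call, and there is no limit on running time.

A \emph{merge tree} is a finite ordered binary tree with signals at its leaves.
We encode the leaves, merge upwards and decode at the root. Let $f^*$ be the
maximum of the leaves. The summary has \emph{factor $D\ge1$ for $R$ signals} if,
on each fixed tree with at most $R$ leaves, it answers ``small'' when
$\|f^*\|\le1$ and ``large'' when $\|f^*\|>D$, with probability at least $2/3$. An
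estimator of $\|f^*\|$ within a factor $D$ clearly gives such a decision.

The summary is \emph{composable} if the procedures are deterministic given the seed
and merging the encodings of $f$ and $g$ yields the encoding of $f\vee g$. For
example, suppose that (\ref{e:c}) holds with $\alpha=1/2$. By (\ref{e:ST}), the bit
$1\{E_1(A\odot f)>9c\}$ equals $1$ with probability at most $1/3$ if $\|f\|\le1$,
and at least $1-e^{-2}$ if $\|f\|>36c$. By Theorem \ref{t:embed}, {\it one bit of
a max--stable sketch is therefore a composable summary with factor $C\Delta$.}
Our main result is the converse.

\begin{theorem}\label{t:lower}
There is an absolute constant $C_0$ with the following property. Suppose that a
norm has a summary of size $s$ and factor $D$.

{\bf (i)} If the summary works for $N^{C_0L}$ signals, where $L\ge1$ is an integer,
then $\Delta\le C\,sD\,L^2N^{16/L}$. In particular, if it works for
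$R_N:=N^{C_0\lceil\log N\rceil}$ signals, then
$$
 \Delta\le C\,sD\log^2N .
$$

{\bf (ii)} If it works for any number of signals, then also
$\Delta\le30\cdot2^sD$.

{\bf (iii)} If it is composable, then $\Delta\le30\,sD$.
\end{theorem}

The idea behind {\bf (i)} is as follows. Suppose that $X$ masks $Y$. We hide a
single update in a tree filled with pieces of independent copies of $X$. Each
level of the tree passes through a state of $s$ bits, and this reduces the
influence of the update on the root by a constant factor. After
${\cal O}(\log N)$ levels, all the updates of a fresh copy of $X$ are likely to be
invisible at once. By masking, the same holds for $Y$. The summary then fails to
notice the insertion of a large signal.

Theorems \ref{t:embed} and \ref{t:lower} give the inequality in the abstract, and
the following equivalence.

\begin{corollary}
For a sequence of norms with $N\to\infty$, the following are equivalent:

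{\bf (a)} there are summaries for $R_N$ signals whose size and factor are
$(\log N)^{{\cal O}(1)}$;

{\bf (b)} $c_{1/2}=(\log N)^{{\cal O}(1)}$;

{\bf (c)} $\Delta=(\log N)^{{\cal O}(1)}$.

\noindent Likewise, there are summaries of bounded size and bounded factor for any
number of signals if and only if $c_{1/2}$, or equivalently $\Delta$, is bounded.
\end{corollary}

Homogeneity is not essential. A \emph{coverage function} is a set function
$\Theta(S)=\sum_Qa_Q1\{S\cap Q\ne\emptyset\}$, where $S,Q\subset\{1,\ldots,N\}$
and $a_Q\ge0$. Replace each element $i$ by the items $Q\ni i$, with weights $a_Q$.
Then $\Theta(S)$ is the total weight of the distinct items, which is a dominance
$\ell_1$ norm.

\begin{theorem}\label{t:sets}
Let $F\ge0$ be a monotone subadditive function on the subsets of $\{1,\ldots,N\}$
that vanishes exactly at $\emptyset$. Suppose that, on every merge tree with at
most $R_N$ sets at its leaves, a summary of size $s$ returns with probability at
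least $2/3$ a number in $[F(S),DF(S)]$, where $S$ is the union of the leaves. Then
there is a coverage function $\Theta$ with
$$
 F\le\Theta\le C\,sD\,(\log N)^3F .
$$
For a composable summary, $(\log N)^3$ can be replaced by $\log N$.
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Since $\log R_N={\cal O}(\log^2N)$, the corollary covers summaries whose size
grows polylogarithmically with the number of merged signals. With constant $L$,
Theorem \ref{t:lower} gives polynomial lower bounds using only polynomially many
signals, whenever $\Delta=N^{\Omega(1)}$.

\item Merging is used in an essential way. We make no claim about algorithms that
only process a single stream of updates. The matrix $A$ comes from the minimax
theorem, and we give no efficient way to find it. We do not know whether the
factor $\log^2N$ is needed.
\end{enumerate}

\section{Sketching matrix norms and ranks}\label{s:examples}

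The constant $\Delta$ is often easy to compute. Let the signals be $n\times n$
matrices, $n\ge2$. We write $\asymp$ for equality up to absolute constant factors.

\begin{theorem}\label{t:matrix}
{\bf (i)} Let $\|f\|_{p,q}$ be the $\ell_p$ norm of the vector of $\ell_q$ norms of
the rows, where $1\le p,q\le\infty$. Then $\Delta\asymp n^{\max\{0,\,1/q-1/p\}}$.

{\bf (ii)} For the operator norm, $\Delta\asymp\sqrt n$.

{\bf (iii)} For the matching norm $\max_\pi\sum_if(i,\pi(i))$, where $\pi$ ranges
over permutations, $\Delta\asymp\sqrt n$.
\end{theorem}

Up to polylogarithmic factors, these are therefore the best approximation factors
for mergeable summaries of polylogarithmic size. Lower bounds for mixed norms and
for matchings in related models were obtained by problem--specific communication
arguments; see Jayram and Woodruff (2009) and Assadi, Khanna and Li (2017). Here
each bound follows from an elementary pair $(X,Y)$.

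We next show that the size of the summary must enter the approximation factor.

\begin{theorem}\label{t:sharp}
{\bf (i)} The norm $\|\cdot\|_{\infty,1}$, for which $\Delta\asymp n$, has for every
$1\le k\le n$ a composable summary of size ${\cal O}(k\log 2k)$ and factor
$4\lceil n/k\rceil$.

{\bf (ii)} Index the coordinates by the $N=2^d-1$ non--zero vectors of
$\mathbb F_2^d$, and let $\|f\|$ be the largest weight of a linearly independent
set. This norm has a composable summary of size ${\cal O}(d^2)$ and factor $2$.
Suppose, on the other hand, that $A$ is a random non--negative matrix with $K$
rows, and that some decoder distinguishes $\|f\|\le1$ from $\|f\|>D$ with
probability at least $2/3$, given $A$ and $A\odot f$. Then
$$
 K\ge(2^{d/D-1}-1)/(3d^2).
$$
\end{theorem}

By {\bf (i)}, the bound $\Delta\le30\,sD$ is sharp up to a factor $\log s$ along the
whole trade--off between $s$ and $D$. A max--stable sketch with $K$ entries has the
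form considered in {\bf (ii)}. For that norm it needs $N^{\Omega(1)}$ entries to
reach a constant factor, although ${\cal O}(\log^2N)$ bits suffice for another
summary.

\section*{Appendix}

\subsection*{Background and notation}

Rescaling the coordinates changes neither $\Delta$, nor $c_\alpha$, nor the
existence of summaries. In proving Theorems \ref{t:embed} and \ref{t:lower} we may
thus assume that the standard unit vectors have norm $1$. Then
$\max_if(i)\le\|f\|$, and the constant signal $1/N$ has norm at most $1$. Let
$\lfloor f\rfloor$ and $\lceil f\rceil$ denote $f$ rounded down and up to multiples
of $1/N$. Since $f\le2\lfloor f\rfloor\vee(1/N)$ and
$\lceil f\rceil\le2f\vee(1/N)$,
\begin{equation}\label{e:round}
 \|f\|\le2\|\lfloor f\rfloor\|+1,\qquad \|\lceil f\rceil\|\le2\|f\|+1 .
\end{equation}

The three propositions below concern the grid $G=\{0,1/k,\ldots,1\}^N$. We take
$k=N$ for norms and $k=1$ for sets. In them, $F:G\to[0,\infty)$ is monotone,
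vanishes exactly at $0$, and satisfies $F(f\vee g)\le F(f)+F(g)$.

An \emph{update} is an element of $G$ with exactly one non--zero coordinate. Let $V$
be the set of updates, $\nu=|V|=kN$, and $S(f)=\{x\in V:x\le f\}$. Then
$f=\bigvee S(f)$ and $S(f\vee g)=S(f)\cup S(g)$. We say that $f$ \emph{hits}
$Q\subset V$ if $S(f)\cap Q\ne\emptyset$. The elements of $G$ that do not hit $Q$
are closed under $\vee$ and under decrease, so they form a set $\{f\le h\}$. Hence,
if $X$ masks $Y$ and both take values in $G$,
\begin{equation}\label{e:hit}
 \P\{Y\mbox{ hits }Q\}\le2\,\P\{X\mbox{ hits }Q\}\qquad\mbox{for all }Q\subset V.
\end{equation}

We write $d_{\rm TV}$ for total variation distance and $I$ for mutual information
in nats. We use two standard facts. First, if $\xi_1,\ldots,\xi_t$ are independent
and $\zeta$ takes at most $2^s$ values, then
\begin{equation}\label{e:info}
 \sum_{j=1}^tI(\xi_j;\zeta)\le s\ln2 .
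\end{equation}
This is the basis of direct sum arguments such as that of Bar-Yossef {\it et al.}\
(2004). Second, if $\pi$ is the law of $\zeta$ and $\pi_\xi$ its conditional law
given $\xi$, then the inequalities of Pinsker and Jensen give
\begin{equation}\label{e:pinsker}
 \E\,d_{\rm TV}(\pi_\xi,\pi)\le\sqrt{I(\xi;\zeta)/2}.
\end{equation}

\subsection*{Proofs for Section \ref{s:embed}}

We first show that the absence of masking pairs produces a random threshold. The
choice of $h_0$ below is an exhaustion step in the manner of Nikishin (1970).

\begin{proposition}\label{p:dual}
Let $u,\kappa>0$. Suppose that $\min F(Y)\le\kappa u$ whenever $X$ masks $Y$, both
take values in $G$, and $F(X)\le5u$. Then there is a random $H\in G$ such that, for
all $f,g\in G$,
\begin{equation}\label{e:H}
 \P\{f\not\le H\}\le F(f)/u,\qquad\mbox{and}\qquad
 \P\{g\not\le H\}\ge1/4\ \mbox{ if }F(g)>\kappa u .
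\end{equation}
\end{proposition}

\pf{} Dividing $F$ by $u$, assume that $u=1$. If no $g$ has $F(g)>\kappa$, take
$H\equiv1$. If no $f\ne0$ has $F(f)\le1$, take $H=0$. Otherwise consider the finite
game in which one player chooses $h\in G$, the other chooses $(f,g)$ with
$0<F(f)\le1$ and $F(g)>\kappa$, and the first receives
$$
 1\{g\not\le h\}-1\{f\not\le h\}/F(f).
$$
If the value is at least $1/4$, an optimal mixed strategy $H$ satisfies
(\ref{e:H}); the first inequality is trivial when $F(f)>1$.

Suppose that the value is less than $1/4$. The minimax theorem gives a random
$Y\in G$ with $F(Y)>\kappa$ and a measure $\mu$ on $\{0<F\le1\}$ with
$\int F\,d\mu=1$ such that
$$
 b(h)<a(h)+1/4\quad\mbox{for all }h\in G,\qquad\mbox{where }
 a(h):=\mu\{f:f\not\le h\},\quad b(h):=\P\{Y\not\le h\}.
$$
Let $h_0$ maximize $b-2a$. Comparison with $h\equiv1$ gives $a(h_0)\le b(h_0)/2$,
and therefore $b(h_0)<1/2$. Comparison with $h_0\wedge h$ gives
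$$
 \P\{Y\le h_0,\ Y\not\le h\}=b(h_0\wedge h)-b(h_0)
 \le2\big(a(h_0\wedge h)-a(h_0)\big)\le2a(h).
$$
Let $Y'$ be $Y$ conditioned on $Y\le h_0$. Then
$\P\{Y'\not\le h\}\le\min\{1,4a(h)\}$.

List the atoms of $4\mu$ in decreasing order of $F$. Splitting atoms if necessary,
cut the list into consecutive pieces $\mu_1,\mu_2,\ldots$ of mass $1$, and complete
the last piece by an atom at $0$. Let $X_j$ be independent with laws $\mu_j$, and
let $X=\bigvee_jX_j$. We have $F(X_1)\le1$ and $F(X_{j+1})\le\int F\,d\mu_j$, so
$F(X)\le5$. Moreover,
$$
 \P\{X\not\le h\}=1-\prod_j\big(1-\mu_j\{f:f\not\le h\}\big)
 \ge1-e^{-4a(h)}\ge\tfrac12\min\{1,4a(h)\}.
$$
For grid--valued signals it suffices to test $h\in G$. Thus $X$ masks $Y'$, while
$F(Y')>\kappa$. This contradicts the hypothesis. $\Box$

\pf{ of Theorem \ref{t:embed}} Let $X$ mask $Y$. For $w\in[0,\infty)^N$ and $v>0$,
the condition $\max_iw(i)f(i)>v$ has the form $f\not\le h$. Integrating over $v$
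gives $\E\max_i(w(i)Y(i))^\alpha\le2\,\E\max_i(w(i)X(i))^\alpha$. Consequently, for
every $\alpha>0$ and every finite measure $\rho$,
\begin{equation}\label{e:easy}
 \|f\|^\alpha\le\int\max_i(w(i)f(i))^\alpha\rho(dw)\le c^\alpha\|f\|^\alpha
 \ \mbox{ for all }f\quad\Longrightarrow\quad\Delta\le2^{1/\alpha}c .
\end{equation}
This proves the lower bound.

For the upper bounds, apply Proposition \ref{p:dual} with $k=N$, $F=\|\cdot\|$,
$u=1$ and $\kappa=5\Delta$. Replace the law of $H$ by the empirical law of
$P={\cal O}(N^2\log N)$ independent samples $h_1,\ldots,h_P$. There are $(N+1)^N$
grid points, and each non--zero one has norm at least $1/N$. By the Chernoff and
union bounds, the samples can be chosen so that (\ref{e:H}) holds with right--hand
sides $2\|f\|$ and $1/8$. Put
$$
 \Psi(f):=\max_i\frac{f(i)}{H(i)+1/N}.
$$
For $f\le1$, we have $\Psi(f)\ge1$ exactly when $\lfloor f\rfloor\not\le H$. Hence
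$\P\{\Psi(f)\ge1\}\le2\|f\|$, and this is trivially true for the remaining $f$.

Now let $\|g\|=12\Delta$. If some $g(i)>1$, then always $\Psi(g)\ge1/2$. Otherwise
$\lfloor g\rfloor\in G$ has norm greater than $5\Delta$ by (\ref{e:round}), so
$\P\{\Psi(g)\ge1\}\ge1/8$. By homogeneity, for all $f$ and all $v>0$,
$$
 \P\{\Psi(f)\ge v\}\le\frac{2\|f\|}{v},\qquad
 \P\Big\{\Psi(f)\ge\frac{\|f\|}{24\Delta}\Big\}\ge\frac18 .
$$
For $\alpha<1$ it follows that
$$
 \frac18\Big(\frac{\|f\|}{24\Delta}\Big)^\alpha\le\E\Psi(f)^\alpha
 \le\frac{(2\|f\|)^\alpha}{1-\alpha}.
$$
For $\alpha=1$ the left inequality still holds, and $\Psi(f)\le N\|f\|$ gives
$\E\Psi(f)\le2(1+\ln N)\|f\|$. Finally,
$\E\Psi(f)^\alpha=\|A\odot f\|_{\ell_\alpha}^\alpha$ with
$A_{ji}=P^{-1/\alpha}/(h_j(i)+1/N)$. It remains to rescale $A$ and to use
$(1-\alpha)^{-1/\alpha}\le e/(1-\alpha)$. $\Box$

\subsection*{Proofs for Section \ref{s:lower}}

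A \emph{template} $\T$ is a random merge tree of non--random shape in which one
leaf, possibly at a random position, is blank. The other leaves carry elements of
$V\cup\{0\}$. We write $\T[x]$ for the tree with $x\in V\cup\{0\}$ in the blank. For
a fixed seed, let $p_x$ be the law of the root state of $\T[x]$, taken over the
randomness of the template and the coins of the summary. Define the
\emph{influences}
$$
 \epsilon_\T(x):=d_{\rm TV}(p_x,p_0),\qquad
 \epsilon_\T(S):=\sum_{x\in S}\epsilon_\T(x),\quad S\subset V.
$$

Given $\T$, numbers $B>0$ and $\lambda\ge1$, and sets $S_1,\ldots,S_t\subset V$, we
build new templates $\T_1,\ldots,\T_t$. Let
$$
 r=\lceil\nu/B\rceil,\qquad M=\lceil(4\lambda\nu tr/B)^2\rceil .
$$
\begin{itemize}
\item A \emph{cell with content $x$} is a list of $M$ independent copies of $\T$. The
blank of one uniformly chosen copy is filled with $x$, and the other blanks with $0$.

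\item \emph{Block $i$} is a list of $r$ independent cells. The content of each cell is
any given $x\in S_i$ with probability $1/(2Br)$, and is $0$ otherwise.

\item To form $\T_j$, list independent blocks $1,\ldots,t$, but replace block $j$ by
$r$ cells of which a uniformly chosen one has a blank as its content and the others
have content $0$. Join the $trM$ copies of $\T$, in order, by a fixed binary tree,
the same for all $j$.
\end{itemize}
The law of $\T_j$ depends neither on the seed nor on $S_j$.

\begin{proposition}\label{p:contract}
Fix a seed of a summary of size $s$. For all but at most $23\lambda^2s$ indices $j$,
$$
 \epsilon_\T(S_j)\le B\quad\Longrightarrow\quad\epsilon_{\T_j}(S_j)\le B/\lambda .
$$
\end{proposition}

\pf{} Write $\epsilon=\epsilon_\T$. We first separate the visible part of an update
from the part that can be hidden. Decompose $p_x=(p_x\wedge p_0)+\epsilon(x)q_x$,
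where $q_x$ is a probability measure. Let ${\cal I}$ be the insertion operator of
Lemma \ref{l:hide} with $p=p_0$. The $M$ root states in a cell with content $x$ have
joint law ${\cal I}(p_x)$. By that lemma, applied to $p_x\wedge p_0\le p_0$, this law
is within $M^{-1/2}$ of
\begin{equation}\label{e:ideal}
 (1-\epsilon(x))\,p_0^{\otimes M}+\epsilon(x)\,{\cal I}(q_x).
\end{equation}

Consider now an \emph{ideal experiment} with all the blocks $1,\ldots,t$. Draw the
contents as above. Independently \emph{mark} each cell with probability
$\epsilon(x)$, where $x$ is its content. Draw the states of a marked cell from
${\cal I}(q_x)$, and those of an unmarked cell from $p_0^{\otimes M}$. Merge all
$trM$ states along the fixed tree. Call the resulting state $\zeta$ and its law $\pi$.

Set $\xi_j=0$ if block $j$ has no marked cell. Set $\xi_j=x$ if it has exactly one,
with content $x$. Set $\xi_j=*$ otherwise. The $\xi_j$ are independent. By
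(\ref{e:info}), all but at most $32\lambda^2s\ln2\le23\lambda^2s$ indices satisfy
\begin{equation}\label{e:good}
 I(\xi_j;\zeta)\le1/(32\lambda^2).
\end{equation}
Fix such a $j$, and suppose that $\epsilon(S_j)\le B$. Each cell of block $j$ is
marked with probability $\epsilon(S_j)/(2Br)\le1/(2r)$. Therefore
\begin{equation}\label{e:marks}
 \P\{\xi_j=0\}\ge\frac12,\qquad
 \P\{\xi_j=x\}\ge r\cdot\frac{\epsilon(x)}{2Br}\cdot\frac12
 =\frac{\epsilon(x)}{4B},\quad x\in S_j .
\end{equation}
Let $\pi_x$ be the law of $\zeta$ given $\xi_j=x$, and let
$\delta_x=d_{\rm TV}(\pi_x,\pi)$. Terms multiplied by $\epsilon(x)=0$ are omitted
below.

We compare this experiment with the tree $\T_j[x]$, for $x\in S_j\cup\{0\}$.
Replacing the law of each of its $tr$ cells by (\ref{e:ideal}) changes the law of the
root by at most $trM^{-1/2}$. After the replacement, the blocks other than $j$ are as
in the ideal experiment. Block $j$ has no marked cell with probability
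$1-\epsilon(x)$. Otherwise it has one uniformly placed marked cell, with content $x$.
The law of an unmarked cell does not depend on its content, so the root now has law
exactly $(1-\epsilon(x))\pi_0+\epsilon(x)\pi_x$. It follows that
$$
 \epsilon_{\T_j}(x)\le\epsilon(x)(\delta_x+\delta_0)+2trM^{-1/2},\qquad x\in S_j .
$$
Sum over $x\in S_j$ and use (\ref{e:marks}), the choice of $M$, (\ref{e:pinsker}) and
(\ref{e:good}):
\begin{align*}
 \epsilon_{\T_j}(S_j)
 &\le4B\sum_{x\in S_j}\P\{\xi_j=x\}\,\delta_x+2B\,\P\{\xi_j=0\}\,\delta_0
      +\frac B{2\lambda}\\
 &\le4B\sqrt{I(\xi_j;\zeta)/2}+\frac B{2\lambda}\ \le\ \frac B\lambda .\qquad\Box
\end{align*}

\begin{proposition}\label{p:lower}
Let $X$ mask $Y$, both with values in $G$, and let $F(X)\le u$. Suppose that a
summary of size $s$ distinguishes $F(f^*)\le mu$ from $F(f^*)>Dmu$ with probability
at least $2/3$, for leaves in $G$, in one of the following cases:

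{\bf (i)} it works for $N^{C_0L}$ signals, and $m=tL$, where
$t=\lceil230\lambda^2sL\rceil$ and $\lambda=(12\nu^2)^{1/L}$;

{\bf (ii)} it works for any number of signals, and $m=10\cdot2^s$;

{\bf (iii)} it is composable, and $m=10s$.

\noindent Then $\min F(Y)\le Dmu$.
\end{proposition}

\pf{} The maximum $h$ of all the values of $X$ is already the maximum of $N$ of
them, and masking forces $Y\le h$. Thus $F(Y)\le Nu$, and we may assume that $m<N$.

In each case we draw $m$ independent copies of $X$, independent of the seed and of
$(X,Y)$. Their maximum $U$ satisfies $F(U)\le mu$. We shall construct a random set
$Q\subset V$, independent of $(X,Y)$, such that
\begin{equation}\label{e:Q}
 \P\{X\mbox{ hits }Q\}\le\frac1{10},\qquad
 \P\{g\mbox{ hits }Q\}\ge\frac14\ \mbox{ for every }g\in G\mbox{ with }F(g)>Dmu .
\end{equation}
This suffices. Indeed, (\ref{e:hit}) gives $\P\{Y\mbox{ hits }Q\}\le1/5$, so not
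every value of $Y$ can have $F>Dmu$. Fix from now on a $g$ with $F(g)>Dmu$.

\medskip
{\it Case} {\bf (i)}. Index the copies as $X_{\ell,j}$, with $\ell\le L$ and $j\le t$.
Let $J_1,\ldots,J_L$ be uniform on $\{1,\ldots,t\}$, independent of each other and of
everything else. Put $B_\ell=\nu\lambda^{-\ell}$, so that $B_L=1/(12\nu)$. Let
$\T^{(0)}$ be a single blank leaf. Given $\T^{(\ell-1)}$, carry out the construction
above with $B=B_{\ell-1}$ and $S_j=S(X_{\ell,j})$, and let $\T^{(\ell)}$ be the
resulting template with index $J_\ell$. All copies of a template use the same
$X_{\ell,j}$ and $J_\ell$. The influences $\epsilon_\ell$ of $\T^{(\ell)}$ are
computed conditionally on these variables and on the seed. Define
$$
 Q=\{x\in V:\epsilon_L(x)>B_L\}.
$$

We always have $\epsilon_0(S(X))\le\nu=B_0$. Hence, if $X$ hits $Q$, then for some
$\ell\in\{1,\ldots,L\}$,
\begin{equation}\label{e:fail}
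 \epsilon_{\ell-1}(S(X))\le B_{\ell-1}\quad\mbox{and}\quad
 \epsilon_\ell(S(X))>B_\ell .
\end{equation}
Condition on the seed and on the variables of the levels below $\ell$. The event
(\ref{e:fail}) is then determined by $J_\ell$, $(X_{\ell,j})_{j\ne J_\ell}$ and $X$.
Its probability is therefore unchanged if $X$ is replaced by $X_{\ell,J_\ell}$.
After this replacement, the event requires $J_\ell$ to be one of the exceptional
indices in Proposition \ref{p:contract}. So its probability is at most
$23\lambda^2s/t\le1/(10L)$. Summing over $\ell$ gives the first part of (\ref{e:Q}).

For the second part, join independent trees $\T^{(L)}[x]$, $x\in S(g)$, by a fixed
binary tree. The maximum of the leaves is at least $g$. Form another tree in the
same way, with every $x$ replaced by $0$. The maximum of its leaves is at most $U$.
Since $t,\lambda<N$, $\nu\le N^2$ and $B_\ell\ge1/(12\nu)$, the number $trM$ at each
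level is bounded by a fixed power of $N$. Both trees thus have at most $N^{C_0L}$
leaves, for an absolute constant $C_0$.

The two trees are independent of the seed, so their probabilities of the answer
``large'' differ by at least $1/3$. Now condition on the seed and on all
$X_{\ell,j}$ and $J_\ell$. If $g$ does not hit $Q$, the laws of the two roots are
within $\epsilon_L(S(g))\le\nu B_L=1/12$. Hence
$1/3\le\P\{g\mbox{ hits }Q\}+1/12$, as required.

\medskip
{\it Case} {\bf (ii)}. Given the seed, let $\phi(f)$ be the set of states that the
encoder produces with positive probability from some element of $S(f)\cup\{0\}$.
Then $\phi(f\vee f')=\phi(f)\cup\phi(f')$, and $\phi$ takes at most $2^{2^s}$ values.
Lemma \ref{l:sampling} gives a set $Q$ that satisfies the first part of (\ref{e:Q}).

For each $x\in S(g)$, take a list of $M$ independent uniform elements of
$S(U)\cup\{0\}$. Place all these lists at the leaves of a fixed tree. Form a second
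tree by overwriting a uniformly chosen entry of each list with its $x$. As before,
the probabilities of ``large'' differ by at least $1/3$.

Condition on the seed and on $U$, and let $p$ be the law of the encoding of a
uniform element of $S(U)\cup\{0\}$. If $g$ does not hit $Q$, then
$\phi(g)\subset\phi(U)$. The law of the encoding of each $x\in S(g)$ is then at most
$bp$, for some finite $b$. By Lemma \ref{l:hide}, the laws of the two roots are
within $\nu bM^{-1/2}$. Letting $M\to\infty$ and using dominated convergence, we get
$\P\{g\mbox{ hits }Q\}\ge1/3$.

\medskip
{\it Case} {\bf (iii)}. Apply Lemma \ref{l:sampling}, for each seed, with $\phi$ equal
to the encoder. If $g$ does not hit $Q$, the inputs $U$ and $U\vee g$ receive the same
answer. Hence $\P\{g\mbox{ hits }Q\}\ge1/3$. $\Box$

\pf{ of Theorem \ref{t:lower}} Let $X$ mask $Y$, with $\|X\|\le1$. Then $X\le1$
coordinatewise, and so $Y\le1$. Since $\lceil f\rceil\le h$ is equivalent to
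$f\le\lfloor h\rfloor$, the signal $\lceil X\rceil$ masks $\lceil Y\rceil$. Both lie
in the grid with $k=N$, and $\|\lceil X\rceil\|\le3$ by (\ref{e:round}). Dividing all
signals by $3m$ before encoding them, we may apply Proposition \ref{p:lower} with
$u=3$. This gives $\min\|Y\|\le3Dm$, and hence $\Delta\le3Dm$.

In case {\bf (i)}, $\lambda^2\le(12N^4)^{2/L}\le N^{16/L}$, so
$m\le231\,sL^2N^{16/L}$. For $L=\lceil\log N\rceil$ we have $N^{16/L}\le2^{16}$.
$\Box$

\pf{ of Theorem \ref{t:sets}} Take $k=1$ and identify $G$ with the subsets of
$\{1,\ldots,N\}$. For every $u>0$, Proposition \ref{p:lower}, applied with $5u$,
verifies the hypothesis of Proposition \ref{p:dual} with $\kappa=5Dm$. Here
$m\le Cs\log^2N$ in general, and $m=10s$ in the composable case. Let $H_u$ be the
resulting random set, let $W_u=\{i:F(\{i\})\ge u/N\}$, and put
$$
 \Theta(S)=\sum_{u\in\{2^j:\,j\in\mathbb Z\}}u\,\P\{S\cap W_u\not\subset H_u\}.
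$$
Let $S\ne\emptyset$. The terms with $u\le F(S)$ add up to at most $2F(S)$. The terms
with $u>NF(S)$ vanish, because $S\cap W_u=\emptyset$. There are at most $1+\log N$
other terms, each at most $F(S)$ by (\ref{e:H}). Thus $\Theta\le(3+\log N)F$. In
particular $\Theta$ is finite, and it is a coverage function.

Now choose $u$ with $(\kappa+1)u<F(S)\le2(\kappa+1)u$. Since $F(S\setminus W_u)\le u$,
we have $F(S\cap W_u)>\kappa u$. Hence $\Theta(S)\ge u/4\ge F(S)/(8\kappa+8)$. The
function $(8\kappa+8)\Theta$ has the required properties. $\Box$

\subsection*{Proofs for Section \ref{s:examples}}

\pf{ of Theorem \ref{t:matrix}} A zero--one matrix $f$ satisfies $f\not\le h$ exactly
when it has a one in the set of positions $Q=\{h<1\}$. It is enough to check masking
for such sets.

Let $X$ be a uniform permutation matrix and $Y$ the indicator of a uniform row.
Suppose that $Q$ meets $a\ge1$ rows, so that $Y$ meets $Q$ with probability $a/n$.
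Select one position of $Q$ in each of these rows, and let $Z$ count the selected
positions occupied by $X$. Then
$$
 \E Z=\frac an,\qquad\E Z^2\le\frac an+\frac{a(a-1)}{n(n-1)}\le\frac{2a}n,\qquad
 \P\{Z>0\}\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac a{2n}.
$$
So $X$ masks $Y$. This gives $\Delta\ge n^{1/q-1/p}$ in {\bf (i)} and
$\Delta\ge\sqrt n$ in {\bf (ii)}.

For the upper bounds we use (\ref{e:easy}). If $p<q<\infty$, then by (\ref{e:ST}) the
$p$-th power of the $\ell_q$ norm of a row is proportional to the finite $p$-th
moment of an entry of its max--stable sketch with index $q$. Summing over the rows
gives the hypothesis of (\ref{e:easy}) with $\alpha=p$ and $c=1$. The same
representation is immediate if $p=q$ or $q=\infty$, where we take $\alpha=1$ when
$p=\infty$. If $p>q$, use
$\|f\|_{p,p}\le\|f\|_{p,q}\le n^{1/q-1/p}\|f\|_{p,p}$. The operator norm is within a
factor $\sqrt n$ of $\|f\|_{2,2}$. This proves {\bf (i)} and {\bf (ii)}.

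For {\bf (iii)}, let $b=\lceil\sqrt n\rceil$. Let $X$ be the indicator of the union of
$b$ rows and $b$ columns, all chosen independently and uniformly, and let $Y$ be a
uniform permutation matrix. Let $a$ be the larger of the numbers of rows and of
columns met by $Q$. Then $Y$ meets $Q$ with probability at most
$\min\{1,a^2/n\}\le\min\{1,a/\sqrt n\}$, and $X$ meets $Q$ with probability at least
$1-e^{-a/\sqrt n}$. So $X$ masks $Y$, and $\Delta\ge n/(2b)$.

Conversely, give each row and each column an independent uniform label in
$\mathbb Z_b$. This divides the matrix into $b^2$ submatrices. Let $\sigma(f)$ be the
expected sum of their largest entries. The submatrices with a given difference of
labels have disjoint rows and disjoint columns, so $\sigma(f)\le b\|f\|$. An entry of
an optimal matching shares its submatrix with no other entry of that matching with
probability $(1-b^{-2})^{n-1}\ge1/e$. Hence $\sigma(f)\ge\|f\|/e$, and (\ref{e:easy})
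gives $\Delta\le2eb$. $\Box$

\pf{ of Theorem \ref{t:sharp}} {\bf (i)} Split the rows into $k$ groups of at most
$b=\lceil n/k\rceil$ rows. If $\|f\|_{\infty,1}\le1$, the entries of each group add up
to at most $b$. If $\|f\|_{\infty,1}>4b$, those of some group add up to more than
$4b$. For each group keep ${\cal O}(\log2k)$ bits $1\{E_j>3b\}$ of its max--stable
sketch with $\alpha=1$. By (\ref{e:ST}), such a bit equals $1$ with probability at most
$1/3$ in the first situation, and at least $2/3$ for the heavy group in the second.
Answer ``large'' if some group has a majority of ones. The Chernoff and union bounds
complete the argument.

\medskip
{\bf (ii)} Store the spans of the sets $\{i:f(i)\ge j/d\}$, $1\le j\le2d$. They are
merged by adding subspaces. They form a chain, which is described by one ordered
basis and $2d$ dimensions, that is, by ${\cal O}(d^2)$ bits. The greedy algorithm
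shows that $\|f\|=\int_0^\infty{\rm rank}\{i:f(i)\ge v\}\,dv$. Let $\tau$ be the sum of
the stored dimensions, divided by $d$. Then $\tau\le\|f\|$. If $\max_if(i)\ge2$, then
$\tau\ge2$, and otherwise $\tau\ge\|f\|-1$. The test $\tau>1$ therefore has factor $2$.

For the lower bound, let $\ell=\lceil d/D\rceil-1$. We may assume that $\ell\ge1$. Let
$U$ be the set of non--zero vectors in a uniform $\ell$--dimensional subspace, and let
$y_1,\ldots,y_d$ be an independent uniform basis of $\mathbb F_2^d$. The signals
$f=1_U/\ell$ and $g=1_{U\cup\{y_1,\ldots,y_d\}}/\ell$ have norms $1$ and $d/\ell>D$.
Hence $\P\{A\odot f\ne A\odot g\}\ge1/3$.

Fix a row of $A$ and order the indices by decreasing entries. The row gives different
values to $f$ and $g$ only if some $y_i$ comes before all the elements of $U$. Let
$Z_j$ count the elements of $U$ among the first $j$ indices. Then
$\E Z_j=j(2^\ell-1)/N$. Two distinct indices both lie in $U$ with probability
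$$
 \frac{(2^\ell-1)(2^\ell-2)}{N(N-1)}\le\Big(\frac{2^\ell-1}N\Big)^2 .
$$
So ${\rm Var}\,Z_j\le\E Z_j$, and $\P\{Z_j=0\}\le1/\E Z_j$. The position of $y_i$ is
uniform, so it comes before all of $U$ with probability at most
$\sum_{j\le N}1/(j(2^\ell-1))\le d/(2^\ell-1)$. A union bound over $i$ and over the
rows gives $Kd^2/(2^\ell-1)\ge1/3$. Finally, $\ell\ge d/D-1$. $\Box$

\subsection*{Auxiliary lemmas}

The first lemma hides one sample among many. A similar device is the privacy blanket
of Balle {\it et al.}\ (2019).

\begin{lemma}\label{l:hide}
Let $p$ be a probability measure on a finite set. For a measure $q$ on that set, with
total mass $|q|$, put
$$
 {\cal I}(q)=\frac1M\sum_{j=1}^Mp^{\otimes(j-1)}\otimes q\otimes p^{\otimes(M-j)} .
$$
If $q\le bp$, then $\|{\cal I}(q)-|q|\,p^{\otimes M}\|_{\ell_1}\le bM^{-1/2}$.
\end{lemma}

\pf{} The density of ${\cal I}(q)$ with respect to $p^{\otimes M}$ at
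$(a_1,\ldots,a_M)$ is $M^{-1}\sum_jq(a_j)/p(a_j)$. Under $p^{\otimes M}$, this is an
average of independent variables with values in $[0,b]$ and mean $|q|$. Its standard
deviation is at most $bM^{-1/2}$. $\Box$

\begin{lemma}\label{l:sampling}
Let $\phi$ be a map on $G$ with at most $2^b$ values, such that $\phi(f\vee g)$ is
determined by $\phi(f)$ and $\phi(g)$. Let $X,X_1,\ldots,X_m$ be independent and
identically distributed in $G$. Put $U=\bigvee_jX_j$ and
$Q=\{x\in V:\phi(U\vee x)\ne\phi(U)\}$. Then $g\in G$ hits $Q$ if and only if
$\phi(U\vee g)\ne\phi(U)$. Moreover, $\P\{X\mbox{ hits }Q\}\le b/(m+1)$.
\end{lemma}

\pf{} By assumption, $\phi(f)=\phi(f')$ implies $\phi(f\vee z)=\phi(f'\vee z)$. If
$\phi(U\vee g)=\phi(U)$ and $x\le g$, this gives
$\phi(U\vee x)=\phi(U\vee g\vee x)=\phi(U)$. Conversely, if no update in $S(g)$ changes
$\phi(U)$, then adding them one at a time does not change it either.

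Put $X_{m+1}=X$. Call $j\le m+1$ essential if omitting $X_j$ changes
$\phi(X_1\vee\cdots\vee X_{m+1})$. Suppose that $J$ and $J'$ are sets of essential
indices with $j\in J\setminus J'$ and
$\phi(\bigvee_{i\in J}X_i)=\phi(\bigvee_{i\in J'}X_i)$. Taking $z=\bigvee_{i\ne j}X_i$
shows that $j$ is not essential, a contradiction. Distinct sets of essential indices
thus give distinct values of $\phi$, so at most $b$ indices are essential. By
symmetry, $m+1$ is essential with probability at most $b/(m+1)$. $\Box$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J., Wei, Z.\ and Yi, K.\ (2012).
Mergeable summaries. {\it PODS}.

Andoni, A., Krauthgamer, R.\ and Razenshteyn, I.\ (2015). Sketching and embedding are
equivalent for norms. {\it STOC}; arXiv:1411.2577.

Assadi, S., Khanna, S.\ and Li, Y.\ (2017). On estimating maximum matching size in
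graph streams. {\it SODA}.

Balle, B., Bell, J., Gasc\'on, A.\ and Nissim, K.\ (2019). The privacy blanket of the
shuffle model. {\it CRYPTO}.

Bar-Yossef, Z., Jayram, T.S., Kumar, R.\ and Sivakumar, D.\ (2004). An information
statistics approach to data stream and communication complexity.
{\it J.\ Comput.\ System Sci.}\ 68.

Cohen, E.\ (1997). Size-estimation framework with applications to transitive closure
and reachability. {\it J.\ Comput.\ System Sci.}\ 55.

Cohen, E.\ (2017). HyperLogLog hyperextended: sketches for concave sublinear frequency
statistics. {\it KDD}.

Cohen, E., Nelson, J., Sarl\'os, T., Singhal, M.\ and Stemmer, U.\ (2026). One attack
to rule them all: tight quadratic bounds for adaptive queries on cardinality sketches.
{\it SODA}; revised version, arXiv:2411.06370.

Cormode, G.\ and Muthukrishnan, S.\ (2003). Estimating dominance norms of multiple
data streams. {\it ESA}.

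Devanur, N.R., Dughmi, S., Schwartz, R., Sharma, A.\ and Singh, M.\ (2013). On the
approximation of submodular functions. arXiv:1304.4948.

Flajolet, P.\ and Martin, G.N.\ (1985). Probabilistic counting algorithms for data
base applications. {\it J.\ Comput.\ System Sci.}\ 31.

G\"artner, B.\ and Welzl, E.\ (2001). A simple sampling lemma: analysis and
applications in geometric optimization. {\it Discrete Comput.\ Geom.}\ 25.

Jayram, T.S.\ and Woodruff, D.P.\ (2009). The data stream space complexity of cascaded
norms. {\it FOCS}.

Li, Y., Nguyen, H.L.\ and Woodruff, D.P.\ (2014). Turnstile streaming algorithms might
as well be linear sketches. {\it STOC}.

Molchanov, I.\ (2008). Convex geometry of max-stable distributions. {\it Extremes} 11.

Nikishin, E.M.\ (1970). Resonance theorems and superlinear operators.
{\it Russian Math.\ Surveys} 25.

Stoev, S.A.\ and Taqqu, M.S.\ (2010). Max-stable sketches: estimation of
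$\ell_\alpha$-norms, dominance norms and point queries for non-negative signals.
arXiv:1005.4344.

\endgroup
\end{document}
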